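# Conditional lower bounds for polynomial-time higher-order methods for composite nonlinear least-squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many evaluations a polynomial-time method needs for the composite problem $\min_x g(F(x))+h(x)$, when one evaluation returns the derivatives of $F$ up to order $p\ge2$. The RHOTA algorithm of Nabou and Necoara, with globally minimized Taylor models, comes near an $\epsilon$-stationary point after $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations. Assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we prove that no randomized method running in time polynomial in the problem size and in $1/\epsilon$ has this dimension-free guarantee. All our lower bounds use this hypothesis. When the Jacobian and the $p$th derivative of $F$ are Lipschitz, $g$ is the Euclidean norm and $h$ is linear on a box, the best exponent for polynomial-time methods is exactly $(p+3)/(p+1)$. For $p=2$ this is $5/3$ instead of $3/2$. On the same class, under a Kurdyka–Łojasiewicz inequality with exponent $(p+1)/p\le q<(p+3)/(p+1)$, RHOTA needs logarithmically many evaluations, whereas polynomial-time methods need polynomially many. Finally, for the Euclidean norm plus a convex quadratic, without constraints, no polynomial-time method has an evaluation bound polynomial in $1/\epsilon$ that is, like RHOTA's, independent of the dimension and of the Lipschitz constant of the Jacobian.

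## 1. Introduction

In this paper, we study the cost of solving the composite problem

$$
\min_{x\in\mathbb R^n} f(x):=g(F(x))+h(x). \tag{1.1}
$$

Here $F:\mathbb R^n\to\mathbb R^m$ has a Lipschitz $p$th derivative, $g$ is convex and Lipschitz, and $h$ is proper, lower semicontinuous and convex. Our lower bounds concern two special cases, both with $g=\|\cdot\|$:

- **Class (B):** $h$ is a linear function plus the indicator of a box, that is, of a product of closed, possibly unbounded, intervals.
- **Class (Q):** $h$ is a convex quadratic function on $\mathbb R^n$.

Class (B) is the exact penalty form of a nonlinear program with equality constraints and bounds. Class (Q) contains nonlinear least-squares with an unsquared norm and Tikhonov regularization.

Since $f$ is nonsmooth, its subgradients need not become small along the iterates of a convergent method. The usual goal is therefore a point *near* a point with a subgradient of norm at most $\epsilon$ [6].

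**Gauss–Newton and higher-order methods:** When the Jacobian is Lipschitz, the proximal Gauss–Newton method reaches this goal with $\mathcal O(\epsilon^{-2})$ evaluations and convex subproblems [6, 14]. Nabou and Necoara [13], building on [12], replace the linearization of $F$ by its Taylor polynomial of order $p$. Their algorithm, RHOTA, needs $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations. It converges linearly under a Kurdyka–Łojasiewicz (KL) inequality with exponent $q\ge(p+1)/p$.

Both results require a nearly global minimizer of a nonconvex model. This is not needed for smooth problems [3], or for the weaker criticality measure used in [5] and in [13, Section 4.1.2]. For $p=2$ and class (Q), it is proposed in [13, Section 5] to find the global minimizer through a convex dual problem. That dual can have a gap (see Remark 6.3). This raises the question of whether any efficient method has the guarantees of RHOTA.

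**Lower bounds and hardness:** Carmon, Duchi, Hinder and Sidford [4] proved that $\Omega(\epsilon^{-(p+1)/p})$ evaluations are needed to find an $\epsilon$-stationary point of a smooth function. Yudin and Gasnikov [17] give matching lower bounds for first-order methods of Gauss–Newton type. These arguments ignore running time, so they cannot separate RHOTA from efficient methods.

Other work shows that certain subproblems are hard. It is NP-hard to find a local minimizer of a quadratic program [2]. Kontogiannis, Pagourtzis and Panageas [9] show that finding an approximate stationary point of a box-constrained cubic model is CLS-hard when the data are written in binary. Such results do not bound the number of evaluations of a method that avoids these subproblems and may spend time polynomial in $1/\epsilon$. To our knowledge, no lower bound above $\epsilon^{-(p+1)/p}$ was known for such methods on (1.1).

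**Contributions:** Throughout, $p\ge2$ and

$$
\theta:=\frac{p+3}{p+1}=\frac{p+1}{p}+\frac{p-1}{p(p+1)}.
$$

All evaluation bounds are independent of $n$ and $m$. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, allow randomization, and use instances of dimension polynomial in the inverse accuracy.

(i) For problems whose Jacobian is also Lipschitz, we give a method with *convex subproblems* that needs $\mathcal O(\epsilon^{-\theta})$ evaluations. It runs in polynomial time on classes (B) and (Q) (Theorem 3.1).

(ii) Our main result is that *the exponent $\theta$ is optimal for polynomial-time methods* on class (B). This holds even if the output only has to lie within distance $\epsilon^{-1+\alpha}$ of an $\epsilon$-stationary point, for any fixed $\alpha\in(0,1)$ (Theorem 5.2).

(iii) On class (B), under a KL inequality with exponent $1\le q<\theta$, the optimal polynomial-time cost of reaching $f-f^*\le\delta$ is $\delta^{1-\theta/q}$, up to an arbitrarily small loss in the exponent (Corollary 3.2 and Theorem 5.3).

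(iv) On class (Q), polynomial-time methods may need *any prescribed power of $1/\epsilon$* evaluations once the Lipschitz constant of the Jacobian is a large enough power of $1/\epsilon$ (Theorem 6.2). The bound for RHOTA does not involve that constant.

For $p=2$ and class (B), the results are as follows. The exponents in the last column are optimal under our hypothesis.

| Goal | RHOTA with global steps | Polynomial-time methods |
|---|---|---|
| near an $\epsilon$-stationary point | $\epsilon^{-3/2}$ | $\epsilon^{-5/3}$ |
| $f-f^*\le\delta$ under KL with $q=3/2$ | $\log(1/\delta)$ | $\delta^{-1/9}$ |

The exponent $\theta$ arises as follows. At distance $t$ from its center, a Taylor model of $F$ has an error of order $t^{p+1}$. At a kink of $g$, an error of order $\epsilon^2$ in $F$ can already create shallow local minima where $f$ has slope $\epsilon$. We arrange that escaping from them amounts to solving a satisfiability problem, whose solution a new evaluation would reveal. An efficient method must then evaluate $F$ after each move of length $t\approx\epsilon^{2/(p+1)}$, and each such move decreases $f$ by about $\epsilon t=\epsilon^\theta$.

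*Content.* Section 2 gives the assumptions and the model of computation. Section 3 proves the upper bounds. Section 4 develops the tools for the lower bounds, which are proved in Section 5 for class (B) and in Section 6 for class (Q).

## 2. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and multilinear forms. The norm of a symmetric form is attained on equal arguments. The vector of ones is $\mathbf 1$, and $\circ$ is the componentwise product. The Taylor polynomial of order $p$ of $F$ at $x$ is $T_p^F(\cdot;x)$.

**Assumption 1.** Problem (1.1) and the starting point $x_0$ satisfy:

1. Each $F_i$ has an $L_p^i$-Lipschitz $p$th derivative, and $\|(L_p^1,\dots,L_p^m)\|\le L_p$.
2. The function $g$ is convex and $1$-Lipschitz, and $h$ is proper, lower semicontinuous and convex.
3. The minimum $f^*$ is attained and $f(x_0)-f^*\le\Delta$.
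4. The Jacobian $\nabla F$ is $L_1$-Lipschitz.

The first three items are the assumptions of [13], with the Lipschitz constant of $g$ normalized. The first gives

$$
\|F(y)-T_p^F(y;x)\|\le\frac{L_p\|y-x\|^{p+1}}{(p+1)!},\qquad
\|\nabla F(y)-\nabla T_p^F(y;x)\|\le\frac{L_p\|y-x\|^{p}}{p!}. \tag{2.1}
$$

The limiting subdifferential is $\partial f(x)=\nabla F(x)^T\partial g(F(x))+\partial h(x)$ [15, Theorem 10.6 and Corollary 10.9]. Put $S_f(x)=\operatorname{dist}(0,\partial f(x))$. A point $y$ is *$\epsilon$-stationary* if $S_f(y)\le\epsilon$. A point is *$(\epsilon,r)$-near stationary* if it lies within distance $r$ of such a $y$.

We use the KL inequality in the normalized form

$$
f(x)-f^*\le16\,S_f(x)^q\qquad\text{whenever } f(x)-f^*\le1. \tag{2.2}
$$

The constant $16$ is chosen for convenience. If (2.2) holds for some $q$, it holds for all smaller positive exponents.

We next recall the guarantees of RHOTA [13, Sections 4.1.1 and 4.2]. Let $c=L_p/(p+1)!$, and let $x_{j+1}$ be a global minimizer of $g(T_p^F(y;x_j))+h(y)+2c\|y-x_j\|^{p+1}$. Then

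$$
f(x_{j+1})+c\|x_{j+1}-x_j\|^{p+1}\le f(y)+3c\|y-x_j\|^{p+1}\qquad\forall y. \tag{2.3}
$$

A minimizer $y_j$ of $f+4c\|\cdot-x_j\|^{p+1}$ satisfies

$$
\|y_j-x_j\|^{p+1}\le3\|x_{j+1}-x_j\|^{p+1},\qquad S_f(y_j)\le4(p+1)c\|y_j-x_j\|^p.
$$

Summing (2.3) with $y=x_j$ shows that $\mathcal O(1+\Delta L_p^{1/p}\epsilon^{-(p+1)/p})$ evaluations give an $(\epsilon,(\epsilon/L_p)^{1/p})$-near stationary point. If $\Delta=L_p=1$ and (2.2) holds with $q\ge(p+1)/p$, then (2.3) with $y=y_j$ gives $f(x_{j+1})-f^*=\mathcal O(f(x_j)-f(x_{j+1}))$. In that case $\mathcal O(\log(1/\delta))$ evaluations give $f-f^*\le\delta$.

Finally, we fix the model of computation for classes (B) and (Q). A *method* is a randomized oracle Turing machine. Its input consists of $n$, $m$, the rational data of $h$ and $x_0$, the constants in Assumption 1, the accuracy, and a bound on the derivatives of $F$ at $x_0$ of orders $0$ to $p$. An *evaluation* at a rational point returns all partial derivatives of $F$ of orders $0$ to $p$, to a requested number of binary digits.

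The method is *polynomial-time* if its running time is bounded by a polynomial in the input length, $n$, $m$, $\Delta$, $L_1$, $L_p$ and the inverse accuracy. Thus we allow time polynomial in $1/\epsilon$, and not only in $\log(1/\epsilon)$. On every instance, a method must respect its evaluation bound and return a correct point with probability at least $1/2$.

## 3. Gauss–Newton steps on a stored Taylor approximation

In this section, we prove the upper bounds. The method is an inexact proximal Gauss–Newton scheme, and its analysis follows the usual pattern [6, 13]. It takes the residual and the Jacobian from a stored Taylor polynomial for as long as that polynomial is accurate.

> **Algorithm 1.** Given $x_0$ and $\epsilon>0$, set
> $$\kappa=\frac{\epsilon}{16L_1},\qquad \eta=\frac{L_1\kappa^2}{10},\qquad t=\min\Big\{(\eta/L_p)^{\frac1{p+1}},\ (\sqrt{L_1\eta}/L_p)^{\frac1p}\Big\}.$$
> Evaluate $F$ at $\bar x=x_0$. For $j\ge0$ do:
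> 1. If $\|x_j-\bar x\|>t$, set $\bar x=x_j$ and evaluate $F$ at $\bar x$.
> 2. Let $v_j$ and $J_j$ be the value and the Jacobian of $T_p^F(\cdot;\bar x)$ at $x_j$.
> 3. Compute $x_{j+1}$ minimizing, up to an additive error $\eta$, the convex function
> $$g(v_j+J_j(y-x_j))+h(y)+2L_1\|y-x_j\|^2.$$
> 4. If $\|x_{j+1}-x_j\|\le\kappa$, return $\hat x=x_{j+1}$.

**Theorem 3.1.** *Let Assumption 1 hold. Algorithm 1 stops after at most $1+512L_1\Delta/\epsilon^2$ iterations and*

$$
1+\frac{32\Delta}{\epsilon t}=\mathcal O\Big(1+\Delta(L_1L_p)^{\frac1{p+1}}\epsilon^{-\theta}+\Delta L_p^{\frac1p}\epsilon^{-\frac{p+1}p}\Big)
$$

*evaluations. There is an $\epsilon$-stationary point $y$ with*

$$
\|\hat x-y\|\le\epsilon/L_1,\qquad f(y)\le f(x_0),\qquad f(\hat x)\le f(y)+\epsilon^2/L_1 .
$$

*On classes (B) and (Q), the algorithm can be run in polynomial time.*

*Proof.* By (2.1), we have $\|v_j-F(x_j)\|\le\eta$ and $\|J_j-\nabla F(x_j)\|\le\sqrt{2L_1\eta}$, each with a factor of two to spare. Therefore

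$$
|g(F(y))-g(v_j+J_j(y-x_j))|\le2\eta+L_1\|y-x_j\|^2 .
$$

Put $d_j=\|x_{j+1}-x_j\|$. Using this estimate at $x_{j+1}$ and at $y$, step 3 gives

$$
f(x_{j+1})+L_1d_j^2\le f(y)+3L_1\|y-x_j\|^2+5\eta\qquad\forall y. \tag{3.1}
$$

If $d_j>\kappa$, the choice $y=x_j$ yields

$$
f(x_j)-f(x_{j+1})\ge L_1d_j^2/2\ge\epsilon d_j/32.
$$

This bounds the number of iterations. It also shows that the steps before the last have total length at most $32\Delta/\epsilon$. The iterates travel more than $t$ between two evaluations, which gives the evaluation bound.

If $d_j\le\kappa$, let $y$ minimize $f+4L_1\|\cdot-x_j\|^2$. Then $f(y)\le f(x_j)\le f(x_0)$. Comparing $y$ with $x_{j+1}$ and using (3.1), we get

$$
L_1\|y-x_j\|^2\le3L_1d_j^2+5\eta\le3.5L_1\kappa^2.
$$

Hence $S_f(y)\le8L_1\|y-x_j\|\le\epsilon$ and $\|\hat x-y\|\le3\kappa$. By (3.1) again, $f(\hat x)\le f(y)+11L_1\kappa^2$.

On classes (B) and (Q), step 3 is an explicit strongly convex problem, which the ellipsoid method solves to accuracy $\eta/2$ in polynomial time [8]. All iterates lie within $32\Delta/\epsilon+\kappa$ of $x_0$. They can therefore be rounded to feasible points of a fixed polynomial bit length at a further cost of $\eta/2$. The spare factor of two covers the rounding of the evaluations. ∎

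**Corollary 3.2.** *Let Assumption 1 hold with $\Delta=L_1=L_p=1$, and let (2.2) hold with $q\ge1$. For $\delta\le1/2$, restarts of Algorithm 1 reach $f-f^*\le\delta$ with $\mathcal O(\delta^{1-\theta/q})$ evaluations if $q<\theta$, and with $\mathcal O(\log(1/\delta))$ evaluations if $q\ge\theta$. On classes (B) and (Q), this takes polynomial time.*

*Proof.* We may assume $q\le2$. Start from a point with gap at most $2^{-s}$. Run the algorithm with a rational $\epsilon$ such that $2^{-s}/68\le\epsilon^q\le2^{-s}/34$. The new gap is at most $16\epsilon^q+\epsilon^2\le2^{-s-1}$. The run uses $\mathcal O(1+2^{s(\theta/q-1)})$ evaluations. Summing over $s\le\log_2(1/\delta)$ proves the claim. ∎

## 4. Hiding satisfying assignments in the residuals

In this section, we prepare the lower bounds. Our instances have $N$ blocks of variables, each encoding a Boolean formula. The formulas appear in a quadratic part of $F$. Their solutions appear in a small smooth part, which discloses them one at a time.

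### 4.1. Formulas with one solution

Let $\mathcal U_k$ be the set of 3-CNF formulas with $k$ clauses, three distinct variables per clause, and exactly one satisfying assignment of the variables that occur. Variables are named from a fixed list of length $3k$, so $\log|\mathcal U_k|=\mathcal O(k\log k)$. We use the following known fact.

**Theorem 4.1** ([16], with [1]). *If circuits of size polynomial in $k$ compute the satisfying assignment of every formula in $\mathcal U_k$, for all large $k$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

The restriction to three distinct variables per clause is harmless. The standard conversion to 3-CNF preserves the number of solutions, and short clauses can be padded with new variables that are forced to be false.

To a formula in $\mathcal U_k$ we attach its conflict graph, as in [7]. Each clause $a$ gives a *group* $V_a$ of seven vertices, one for each satisfying assignment of its three variables. Two vertices are adjacent, written $j\sim l$, if they give different values to some variable. Each group is a clique, and exactly one independent set $B$ meets every group. Its indicator vector $b\in\{0,1\}^{7k}$ encodes the solution.

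For $y\in\mathbb R^{7k}$, let $\operatorname{dec}(y)\in\{0,1\}^{7k}$ mark the first largest coordinate in each group. Define

$$
s_a(y)=\sum_{j\in V_a}y_j,\qquad \tau(y)=\frac{\mathbf 1^Ty}{k},\qquad \nu(y)=\Big(\sum_{j\notin B}y_j^2\Big)^{1/2}.
$$

With $A$ the adjacency matrix, define also

$$
\psi(y)=\sum_{a=1}^k(s_a(y)-\tau(y))^2+y^TAy,\qquad Q(y)=(y_jy_l)_{\{j,l\}\text{ an edge}} .
$$

The form $\psi$ is of Motzkin–Straus type [11]. It is nonnegative on the nonnegative orthant and vanishes at $b$. Its symmetric matrix $H$ satisfies $\|H\|\le14k$ and

$$
(Hy)_j=s_a(y)-\tau(y)+(Ay)_j\qquad(j\in V_a). \tag{4.1}
$$

Let $\mathcal V$ be the subspace on which all the sums $s_a$ are equal. It contains $b$ and depends only on $k$.

**Lemma 4.2.** *Write $\tau=\tau(y)$ and $\nu=\nu(y)$.*

1. *Let $y\ge0$, $\tau>0$ and $\psi(y)\le\tau^2/256$. Then $\operatorname{dec}(y)=b$. Moreover, $y_j\ge\tau/8$ for $j\in B$, and $(Hy)_j\ge\tau/16$ for $j\notin B$.*
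2. *Let $y\in\mathcal V$. Then $|y_j-\tau|\le\sqrt6\,\nu$ for $j\in B$, $\|y-\tau b\|\le\sqrt7\,\nu$, and*
$$\frac{\nu\|y\|}{700k}\le\|Q(y)\|\le\nu\|y\|.$$

*Proof.* 1. We have $|s_a(y)-\tau|\le\tau/16$, so the largest coordinate in each group is at least $\tau/8$. Two adjacent coordinates of this size would give $y^TAy\ge\tau^2/32$. Hence these coordinates form $B$. Each $j\notin B$ is adjacent to the vertex of $B$ in its group, so (4.1) gives $(Hy)_j\ge-\tau/16+\tau/8$.

2. For $j\in B$, the number $\tau-y_j$ is the sum of the other six coordinates in its group. This gives the first two bounds. Every edge has an endpoint outside $B$, which gives the upper bound on $\|Q(y)\|$.

For the lower bound, scale $y$ so that $\|y\|_\infty=1$. If $\|Q(y)\|\ge1/100$, use $\nu\|y\|\le7k$. Otherwise, consider the group of a coordinate of modulus one. Its other coordinates have modulus below $1/100$, so $|\tau|\ge7/8$. Every group then has a coordinate of modulus at least $1/8$. These coordinates are pairwise nonadjacent, because $1/64>1/100$, so they form $B$. The edges inside the groups now give $\|Q(y)\|\ge\nu/8$, and $\|y\|\le\sqrt{7k}$. ∎

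### 4.2. A smooth map that discloses one solution at a time

Take $N\ge2$ formulas from $\mathcal U_k$, with associated objects $B_i,b_i,\psi_i,H_i,Q_i$. Fix a piecewise polynomial function $\phi:\mathbb R\to[0,1]$ of class $C^{p+1}$, with rational coefficients and breakpoints. We require $\phi=1$ on $(-\infty,1/16]$ and $\phi=0$ on $[1/8,\infty)$.

For $u=(u_1,\dots,u_N)\in(\mathbb R^{7k})^N$, put $e_i=\|u_i-b_i\|^2$ and

$$
\chi_i(u)=\phi\Big(\sum_{l<i}e_l\Big)\big(1-\phi(e_i/4)\big)\quad(i<N),\qquad \chi_N(u)=\phi\Big(\sum_{l<N}e_l\Big).
$$

Define $K(u)=(K_1(u),\dots,K_N(u))$ by $K_i(u)=\chi_i(u)(\mathbf 1-b_i)$. The entries of $K$ lie in $[0,1]$, and $K_i$ vanishes on the coordinates in $B_i$.

**Lemma 4.3.** *There is a constant $C_0\ge1$, depending only on $p$ and $\phi$, such that:*

1. *At most one block of $K(u)$ is nonzero, and $\|D^rK(u)[d]^r\|_1\le C_0k\|d\|^r$ for $0\le r\le p+1$.*
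2. *If $\sum_{l<i}e_l\le1/16$ and $\|u_i\|\le1/4$, then $K_i(u)=\mathbf 1-b_i$.*
3. *If $\operatorname{dec}(u_j)\ne b_j$, then all $K_i$ with $i>j$ vanish near $u$.*

*Proof.* For $i<N$, the support of $\chi_i$ lies in $\{e_i\ge1/4\}$, while the supports of all later functions lie in $\{e_i\le1/8\}$. So the supports are disjoint closed sets.

Along a line parametrized by arc length, the function $v\mapsto\phi(\|v\|^2)$ has the form $s\mapsto\phi(s^2+a^2)$. It vanishes unless $s^2+a^2\le1/8$, so its derivatives are bounded independently of the dimension. By the product rule, the same holds for each $\chi_i$. Since $\|\mathbf 1-b_i\|_1=6k$, item 1 follows.

In item 2 we have $e_i\ge9/16$, so $\chi_i(u)=1$. In item 3, some coordinate of $u_j-b_j$ has modulus at least $1/2$, so $e_j\ge1/4>1/8$. ∎

Assumption 1 uses a separate Lipschitz constant for each component of $F$. A direct use of $K$ would therefore lose a factor $\sqrt N$. We avoid this by rotating the residuals.

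Given a map $F^0$, append zero components until their number $m$ is a power of four. Then multiply by the orthogonal Sylvester–Hadamard matrix, whose entries $\pm m^{-1/2}$ are rational. We call the result $F$ the *rotation* of $F^0$. It has the same norm as $F^0$ and the same constant $L_1$. Each of its components is a signed sum of the components of $F^0$, divided by $\sqrt m$. Hence Assumption 1.1 holds with

$$
L_p=\sup_{x,\ \|d\|\le1}\|D^{p+1}F^0(x)[d]^{p+1}\|_1. \tag{4.2}
$$

### 4.3. Saving one evaluation solves satisfiability

The averaging argument below is adapted from the student–teacher argument of Krajíček, Pudlák and Takeuti [10].

**Lemma 4.4.** *Let $N=N(k)\ge2$ be polynomially bounded. For all large $k$, let each tuple in $\mathcal U_k^N$ define an instance with*

$$
F(x)=G(x)+M_1K(M_2x),
$$

*where $G$ is a quadratic map. Assume that $G$, the matrices $M_1,M_2$ and the input of the method are rational and computable from the formulas by circuits of size polynomial in $k$.*

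*Suppose that on each such instance a method runs in time polynomial in $k$, makes at most $N-1$ evaluations, and with probability at least $1/2$ returns $x$ with $\operatorname{dec}((M_2x)_N)=b_N$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Simulate the method within its time and evaluation bounds. Answer its $j$th evaluation as if the blocks $K_i$ with $i>j$ were zero. This answer is computable in polynomial time from $G,M_1,M_2$ and $b_1,\dots,b_j$.

For $j<N$, let $c_j=\operatorname{dec}((M_2x^{(j)})_j)$, where $x^{(j)}$ is the $j$th query. Define $c_N$ in the same way from the output. If a query or the output is missing, set the corresponding $c_j$ to zero. Computing $c_j$ requires the formulas, the random bits and $b_1,\dots,b_{j-1}$, but not $b_j$.

Suppose $c_j\ne b_j$ for all $j<N$. By Lemma 4.3.3, all simulated answers are then correct, and the simulation coincides with the true run. So whenever the true run succeeds, $c_j=b_j$ for some $j\le N$. For every tuple of formulas, we obtain

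$$
\sum_{j=1}^N\Pr[c_j=b_j]\ge\frac12 .
$$

Let $\mathcal S\subseteq\mathcal U_k$ be nonempty, and draw the $N$ formulas independently and uniformly from $\mathcal S$. For some $j$ we have $\Pr[c_j=b_j]\ge1/(2N)$. By averaging, we can fix the random bits and all formulas except the $j$th while keeping this inequality. Hard-wire these choices and the solutions of the fixed formulas. We get a circuit of polynomial size that solves at least a fraction $1/(2N)$ of $\mathcal S$.

Start with $\mathcal S=\mathcal U_k$, remove the solved formulas, and repeat. No formula remains after $\mathcal O(Nk\log k)$ rounds. Running all these circuits and checking their answers solves every formula in $\mathcal U_k$. Theorem 4.1 completes the proof. ∎

## 5. Lower bounds for box-constrained problems

In this section, we show that the exponents in Section 3 are optimal on class (B).

### 5.1. The instance and its stationary points

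Fix $0<\epsilon\le1/4$ and a length $\ell>0$. Put

$$
\tau_0=3000k,\qquad\rho=2\tau_0,\qquad\Lambda=3k\tau_0,
$$

and take any

$$
R\ge4C_0k\Lambda\rho. \tag{5.1}
$$

Let $R_i=R$ for $i<N$, and $R_N=10NR$. The variable is $x=(\ell y,\ell w,z)$, with $y,w\in(\mathbb R^{7k})^N$ and $z\in\mathbb R$. The box is given by $0\le y_i\le R_i\mathbf 1$ and $0\le w\le\rho\mathbf 1$. Define

$$
P(y,w)=\frac12\sum_{i=1}^N\psi_i(y_i)+\langle w-6\cdot\mathbf 1,\,y\rangle,\qquad E(y,w)=\Lambda\big(w-\rho K(y/R)\big).
$$

Let $F$ be the rotation of

$$
F^0(x)=\big(z-\epsilon\ell P(y,w),\ \epsilon\ell E(y,w)\big).
$$

We minimize $f(x)=\|F(x)\|+z/2$ over the box, starting from $x_0=0$.

The linear term of $P$ pushes each block away from the origin, and the form $\psi_i$ opposes this push except along $b_i$. The residual $E$ makes $w$ penalize the wrong coordinates of the first unfinished block, which removes the local minima of that block. Denote $\Gamma=\epsilon\ell kNR$.

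**Lemma 5.1.** *This instance has the following properties.*

1. *Assumption 1 holds with $L_1=16k\epsilon/\ell$, $L_p=C_0k\Lambda\rho\,\epsilon\ell/(\ell R)^{p+1}$ and $\Delta=33\Gamma$.*
2. *There is exactly one $\epsilon$-stationary point $x^*$. It is the global minimizer, and it has $y_i=R_ib_i$ for all $i$.*
3. *If $S_f(x)\le1/4$, then $f(x)-f^*\le228\,\Gamma S_f(x)/\epsilon$.*
4. *If $\|x-x^*\|<5\Gamma/(k\epsilon)$, or if $f(x)-f^*\le\Gamma$, then $\operatorname{dec}(y_N)=b_N$.*

*Proof.* We first rewrite approximate stationarity. Suppose $S_f(x)\le S\epsilon\le1/4$ with $S\ge1$. Let $(-\omega,\lambda)\in\partial\|\cdot\|(F^0(x))$ be the multiplier of a subgradient of least norm. The $z$-component gives $\omega\in[1/4,3/4]$.

Put $\pi=\lambda/\omega$, so that $\|\pi\|\le4$. If $E\ne0$, then $\pi$ is a positive multiple of $E$, and $\|\pi\|=\sqrt{1-\omega^2}/\omega>1/2$. By Lemma 4.3.1 and (5.1), $\|\nabla_yE\|\le1/4$. Divide the remaining components of the subgradient by $\epsilon\omega$. For every feasible direction $d=(d_y,d_w)$, we obtain

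$$
\langle\nabla_yP,d_y\rangle+\langle y+\Lambda\pi,d_w\rangle\ge-5S\|d\|, \tag{5.2}
$$

where $\nabla_{y_i}P=H_iy_i+w_i-6\cdot\mathbf 1$.

*Item 2.* Let $x$ be $\epsilon$-stationary, so that (5.2) holds with $S=1$. Suppose that $i$ is the first block with $y_i\ne R_ib_i$, and let $\tau=\tau(y_i)$. We claim that

$$
y_{ij}=0\quad(j\notin B_i),\qquad w_{ij}=0\quad(j\in B_i). \tag{5.3}
$$

Assume first that $\tau\ge\tau_0$. The direction $-y_i$ in (5.2) gives

$$
\psi_i(y_i)\le6k\tau+5\|y_i\|\le11k\tau\le\tau^2/256,
$$

so Lemma 4.2.1 applies. For $j\notin B_i$, the derivative of $P$ in $y_{ij}$ is at least $\tau/16-6>5$. By (5.2), this coordinate cannot be decreased, so it is zero. For $j\in B_i$, we have $y_{ij}\ge\tau/8>5$. If $w_{ij}>0$, then $E_{ij}>0$ and $\pi_{ij}>0$, and decreasing $w_{ij}$ violates (5.2). This proves (5.3) in the first case.

Assume now that $\tau<\tau_0$. Then $\|y_i\|\le k\tau_0\le R/4$. By Lemma 4.3, $K_i(y/R)=\mathbf 1-b_i$ and the other blocks of $K$ vanish. If $E\ne0$, take $d_y=0$ and $d_w=-E/\|E\|$. This direction is feasible, since it points towards $\rho K(y/R)$. It is nonpositive outside block $i$. The left side of (5.2) is then at most

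$$
\|y_i\|-\Lambda\|\pi\|\le k\tau_0-\Lambda/2<-5,
$$

a contradiction. Hence $E=0$ and $w_i=\rho(\mathbf 1-b_i)$. For $j\notin B_i$, (4.1) shows that the derivative of $P$ in $y_{ij}$ is at least $-\tau_0+\rho-6>5$. So $y_{ij}=0$, and (5.3) holds in this case too.

Now move $y_i$ in the feasible direction $d=R_ib_i-y_i$. By (5.3), $d$ is nonnegative and supported on $B_i$, and it is nonzero by the choice of $i$. Moreover, $b_i^TH_iy_i=0$ by (4.1). Therefore

$$
\langle\nabla_{y_i}P,d\rangle=-\psi_i(y_i)-6\cdot\mathbf 1^Td\le-6\|d\|,
$$

which contradicts (5.2). We conclude that $y_i=R_ib_i$ for every $i$.

As in the first case, $w_i$ vanishes on $B_i$ for every $i$, so $\langle y,E\rangle=0$. If $E\ne0$, the direction $d_w=-E/\|E\|$ again violates (5.2). Thus $E=0$, and $\omega<1$ then forces $z=\epsilon\ell P$. These conditions determine $x$. A global minimizer exists, because $f$ is coercive on the box, and it is stationary. This proves item 2 and gives

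$$
f^*=-3\epsilon\ell k(11N-1)R\in[-33\Gamma,-30\Gamma]. \tag{5.4}
$$

*Item 1.* We have $\|\nabla^2P\|\le14k+1$ and $\|D^2E\|\le1$, which give $L_1$. Since $p+1\ge3$, only $K$ contributes to $D^{p+1}F^0$. So the value of $L_p$ follows from (4.2) and Lemma 4.3.1. Finally, $f(0)\le\epsilon\ell R$, and the equality in (5.4) gives $f(0)-f^*\le33\Gamma$.

*Item 3.* We may assume $x\ne x^*$, so that $S=S_f(x)/\epsilon>1$. The direction $d_y=-y$ in (5.2) gives

$$
P\le\langle\nabla_yP,y\rangle\le5S\|y\|\le385SkNR.
$$

Also $F^0=\|F^0\|(-\omega,\lambda)$. Hence $z\le\epsilon\ell P$ and $\|F^0\|\le2\epsilon\ell\|E\|$. On the box, $\|E\|\le\Lambda\rho\sqrt{7kN}\le NR$. Thus $f(x)\le195S\Gamma$, and (5.4) gives the claim.

*Item 4.* The distance condition implies $\|y_N/R_N-b_N\|<1/2$, which suffices. For the other condition, note that

$$
f(x)\ge|z-\epsilon\ell P|+z/2\ge\epsilon\ell P/2.
$$

If $f(x)\le f^*+\Gamma$, then $P\le-58kNR$ by (5.4). Each block $i<N$ contributes at least $-42kR$ to $P$. With $\tau=\tau(y_N)$, we get

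$$
\tfrac12\psi_N(y_N)-6k\tau\le-16kNR.
$$

Hence $\tau\ge2NR$ and $\psi_N(y_N)\le12k\tau\le\tau^2/256$. Lemma 4.2.1 completes the proof. ∎

### 5.2. Near stationary points

**Theorem 5.2.** *Let $p\ge2$ and $\alpha\in(0,1)$, and assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Consider the problems of class (B) that satisfy Assumption 1 with $\Delta=L_1=L_p=1$. No polynomial-time method finds an $(\epsilon,\epsilon^{-1+\alpha})$-near stationary point of all these problems with $\mathcal O(\epsilon^{-\theta+\alpha})$ evaluations.*

*Proof.* Fix an integer $s\ge16$ with $3/s<\alpha$. Put $\epsilon=k^{-s}$ and $\ell=16k\epsilon$. Let $R$ be the least integer such that

$$
(\ell R)^{p+1}\ge C_0k\Lambda\rho\,\epsilon\ell .
$$

The right side is a constant multiple of $k^5\epsilon^2$. Since $p\ge2$,

$$
R=\Omega(k^{-1}\epsilon^{-1/3})=\Omega(k^{13/3}),\qquad \ell R=\mathcal O(k^2\epsilon^{2/(p+1)}).
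$$

The right side of (5.1) is $\mathcal O(k^4)$, so (5.1) holds for large $k$. By Lemma 5.1.1, we may take $L_1=L_p=1$. Moreover,

$$
\Gamma/N=\epsilon k\ell R=\mathcal O(k^3\epsilon^\theta). \tag{5.5}
$$

Choose the largest $N$ with $228\Gamma\le1$. Then $f(0)-f^*\le1$ and $\Gamma\ge1/456$. The number $N$ is polynomially bounded in $k$, and $N=\Omega(\epsilon^{-\theta+3/s})$ by (5.5).

For large $k$, a method as in the statement therefore makes at most $N-1$ evaluations. Also, $\epsilon^{-1+\alpha}<5\Gamma/(k\epsilon)$. By items 2 and 4 of Lemma 5.1, a correct output satisfies $\operatorname{dec}(y_N)=b_N$. The instances have the form required in Lemma 4.4, with $M_2x=y/R$, and their size and $1/\epsilon$ are polynomial in $k$. That lemma gives $\mathrm{NP}\subseteq\mathrm{P/poly}$, a contradiction. ∎

### 5.3. Function values under KL

**Theorem 5.3.** *Let $p\ge2$, $1\le q<\theta$ and $\alpha>0$, and assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Consider the problems of class (B) that satisfy (2.2) and Assumption 1 with $\Delta=L_1=L_p=1$. No polynomial-time method reaches $f-f^*\le\delta$ on all these problems with $\mathcal O(\delta^{1-\theta/q+\alpha})$ evaluations.*

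*Proof.* Take $\epsilon,\ell,R$ as in the previous proof, with $s\ge16$ and $3/s<\min\{\alpha,\theta-q\}$. Choose the largest $N$ with $228\Gamma\le\epsilon^q$, and set $\delta=\Gamma$. For large $k$, (5.5) gives $N\ge2$, $\delta\ge\epsilon^q/456$ and

$$
N=\Omega\big(\delta^{\,1-\theta/q+3/(qs)}\big).
$$

We check (2.2) at a point $x\ne x^*$. If $S_f(x)\le1/4$, then items 2 and 3 of Lemma 5.1 give $S_f(x)>\epsilon$ and

$$
f(x)-f^*\le\epsilon^{q-1}S_f(x)\le S_f(x)^q.
$$

If $S_f(x)>1/4$, then $16S_f(x)^q\ge1$, because $q<2$. So (2.2) holds.

For large $k$, a method as in the statement makes at most $N-1$ evaluations. By Lemma 5.1.4, a correct output satisfies $\operatorname{dec}(y_N)=b_N$. Lemma 4.4 again gives a contradiction. ∎

**Remark 5.4.** The radius in Theorem 5.2 is almost the largest possible. By Ekeland's variational principle, $x_0$ itself is $(\epsilon,1/\epsilon)$-near stationary when $\Delta=1$. Together with Theorem 3.1, the theorem shows that the exponent is $\theta$ for every radius between $\epsilon$ and $\epsilon^{-1+\alpha}$. This range includes the radius $\epsilon^{1/p}$ guaranteed by RHOTA. Our lower bounds make no claim about the weaker criticality measure of [5] and [13, Section 4.1.2].

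## 6. The Euclidean norm plus a convex quadratic

In this section, we treat class (Q). For $p=2$, this is the setting of the implementation proposed in [13, Section 5].

We now put $\rho=Nk^{10}$ and take any $R\ge\rho^3$. As before, $R_i=R$ for $i<N$, and $R_N=10NR$. The variable is $x=(\ell\tilde y,\ell w)$, with $\tilde y,w\in(\mathbb R^{7k})^N$. Let $y_i$ be the orthogonal projection of $\tilde y_i$ onto $\mathcal V$; this projection is a rational linear map. Define

$$
\Phi(y,w)=\Big(Q_1(y_1),\dots,Q_N(y_N),\ \ w\circ y,\ \ \rho\big(w-\rho K(y/R)\big)\Big).
$$

Let $F$ be the rotation of $\epsilon\ell\Phi$, and let

$$
f(x)=\|F(x)\|+\epsilon\ell\sum_{i=1}^N\frac{8k}{R_i}\big(\tau(y_i)-R_i\big)^2,\qquad x_0=0. \tag{6.1}
$$

The minimum $f^*=0$ is attained at $y_i=R_ib_i$, $w=\rho K(y/R)$.

**Lemma 6.1.** *If $k$ exceeds a constant depending only on $C_0$, then every $\epsilon$-stationary point of (6.1) satisfies $\sum_{i=1}^N\|y_i/R_i-b_i\|^2\le1/16$.*

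*Proof.* Put $\mu=\|\Phi\|$, and suppose first that $\mu>0$. All constants in $\mathcal O(\cdot)$ below are absolute.

Stationarity in $w$ gives a vector $\zeta$, with $\|\zeta\|\le\mu$, such that

$$
w_{ij}=\frac{\rho^3K_{ij}+\zeta_{ij}}{y_{ij}^2+\rho^2}, \tag{6.2}
$$

where $K$ is evaluated at $y/R$. Consequently,

$$
w_{ij}^2y_{ij}^2+\rho^2(w_{ij}-\rho K_{ij})^2=\frac{\rho^4K_{ij}^2y_{ij}^2+\zeta_{ij}^2}{y_{ij}^2+\rho^2}.
$$

Summing and using $\|K\|^2\le6k$, we get

$$
\mu^2\le\sum_i\|Q_i(y_i)\|^2+6k\rho^4+\mu^2/\rho^2. \tag{6.3}
$$

The Jacobian of $\rho^2K(y/R)$ has norm at most $C_0k\rho^2/R\le1$. Stationarity in $y$ therefore gives vectors $\xi_i$, with $\sum_i\|\xi_i\|^2\le4$, such that for all $d\in\mathcal V$,

$$
\frac1\mu\sum_j\Big(w_{ij}^2+\sum_{l\sim j}y_{il}^2\Big)y_{ij}d_j+16k\Big(\frac{\tau_i}{R_i}-1\Big)\tau(d)=\langle\xi_i,d\rangle. \tag{6.4}
$$

Here $\tau_i=\tau(y_i)$, and adjacency refers to the $i$th graph. We also write $\nu_i$ for the norm of $y_i$ outside $B_i$.

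*Step 1: a bound on $\mu$.* Consider the smallest interval containing $\tau_i$ and all $y_{ij}$ with $j\in B_i$. By Lemma 4.2.2, its length is at most $2\sqrt6\,\nu_i$. Let $\beta$ be its point nearest to zero, and take $d=y_i-\beta b_i$.

Then $d_j=y_{ij}$ outside $B_i$, $y_{ij}d_j\ge0$ on $B_i$, and $\tau_i\tau(d)\ge0$. Moreover, $|\tau(d)|\le5\nu_i$ and $\|d\|\le5\sqrt k\,\nu_i$. Every edge has an endpoint outside $B_i$, so (6.4) gives

$$
\|Q_i(y_i)\|^2+\sum_{j\notin B_i}w_{ij}^2y_{ij}^2\le90k\mu\nu_i. \tag{6.5}
$$

By Lemma 4.2.2, it follows that

$$
\nu_i\|y_i\|^2=\mathcal O(k^3\mu). \tag{6.6}
$$

Since $\nu_i\le\|y_i\|$, we also have

$$
\|Q_i(y_i)\|\le\nu_i\|y_i\|\le(\nu_i\|y_i\|^2)^{2/3}=\mathcal O(k^2\mu^{2/3}).
$$

Substitution in (6.3) yields

$$
\mu=\mathcal O(N^{3/2}k^6+\sqrt k\rho^2)=\mathcal O(k\rho^2). \tag{6.7}
$$

*Step 2: induction over the blocks.* Assume $\sum_{l<i}\|y_l/R_l-b_l\|^2\le1/16$, which holds for $i=1$. We claim that

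$$
\nu_i\max\{\rho,\|y_i\|\}^2=\mathcal O(k^3\mu). \tag{6.8}
$$

If $\|y_i\|>\rho$, this is (6.6). Otherwise, Lemma 4.3.2 gives $K_i=\mathbf 1-b_i$. By (6.2) and (6.7), $w_{ij}\ge(\rho^3-\mu)/(2\rho^2)\ge\rho/3$ for $j\notin B_i$. Then (6.5) gives (6.8).

From (6.7) and (6.8), we get $\nu_i=\mathcal O(k^4)$ and $\nu_i\|y_i\|/\mu=\mathcal O(k^3/\rho)$. Now take $d=b_i$ in (6.4). For $j\in B_i$, all neighbors of $j$ lie outside $B_i$, and (6.2) gives $w_{ij}^2|y_{ij}|\le\zeta_{ij}^2/\rho^3$. Hence

$$
16k\Big|\frac{\tau_i}{R_i}-1\Big|\le\sqrt k\|\xi_i\|+\frac\mu{\rho^3}+\frac{\sqrt k\,\nu_i^2\|y_i\|}\mu\le\sqrt k\|\xi_i\|+\mathcal O(k^8/\rho).
$$

Together with $\|y_i-\tau_ib_i\|\le\sqrt7\,\nu_i$, this gives

$$
\|y_i/R_i-b_i\|\le\|\xi_i\|/16+\mathcal O(k^8/\rho). \tag{6.9}
$$

The same bound, with the same constant, holds for the earlier blocks. The Euclidean norm of the first $i$ errors is thus at most $1/8+\mathcal O(\sqrt Nk^8/\rho)\le1/4$. This completes the induction.

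Finally, suppose $\mu=0$. Lemma 4.2.2 gives $y_i=\tau_ib_i$, and $w_i=\rho K_i$ vanishes on $B_i$. The derivatives of $Q_i(y_i)$ and $w_i\circ y_i$ along $b_i$ are then zero. Whatever the multiplier of the norm, stationarity gives $16k(\tau_i/R_i-1)=\langle\xi_i,b_i\rangle$ with $\sum_i\|\xi_i\|^2\le4$. So (6.9) holds without its last term, and the conclusion follows. ∎

**Theorem 6.2.** *Let $p\ge2$, $\alpha\in(0,1)$ and $a>0$, and assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. There is an integer $c=c(p,\alpha,a)$ with the following property. Consider the problems of class (Q) that satisfy Assumption 1 with $\Delta=L_p=1$ and $L_1=\epsilon^{-c}$. No polynomial-time method finds an $(\epsilon,\epsilon^{-1+\alpha})$-near stationary point of all these problems with $\mathcal O(\epsilon^{-a})$ evaluations.*

*Proof.* Fix an integer $s>1/\alpha$, and use (6.1) with

$$
\epsilon=k^{-s},\qquad N=k^{\lceil sa\rceil+1},\qquad t=\frac1{100kN\epsilon},\qquad\ell=\frac tR .
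$$

By (4.2), Assumption 1.1 holds with the constant $C_0k\rho^2\epsilon/(Rt^p)$. Choose $R$ to be a fixed power of $k$, large enough that $R\ge\rho^3$ and this constant is at most one.

The second derivatives of the three parts of $\Phi$ have norms at most $\sqrt2$, $1$ and $1$. So $\nabla F$ is Lipschitz with constant $4\epsilon/\ell$, which is at most $\epsilon^{-c}$ for a suitable $c$. Also,

$$
f(0)-f^*\le\epsilon\ell\big(\rho^2\sqrt{6k}+88kNR\big)\le89\epsilon kNt\le1.
$$

For large $k$, a method as in the statement makes at most $N-1$ evaluations, and

$$
\epsilon^{-1+\alpha}<\frac1{40k\epsilon}=\frac{\ell R_N}4 .
$$

By Lemma 6.1, a correct output satisfies $\|y_N/R_N-b_N\|<1/2$, and hence $\operatorname{dec}(y_N)=b_N$. All parameters are polynomial in $k$, so Lemma 4.4 gives a contradiction. ∎

**Remark 6.3.** For $p=2$ and class (Q), Theorem 5.1 of [13] states that the RHOTA subproblem has the same value as a convex dual problem. Its proof assumes that the dual supremum is attained at a point where the gradient vanishes, and the statement fails in general.

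For example, take $F(x)=(x^2-1,\,x)$ on $\mathbb R$, $h=0$, the center $0$ and the regularization term $|x|^3/6$. The primal value is at least

$$
\min_x\sqrt{x^4-x^2+1}=\sqrt3/2.
$$

The dual problem of [13] maximizes

$$
-u_1-\frac{u_2^2}{4u_1+w}-\frac{w^3}{12}\qquad\text{over }\|u\|\le1,\quad w\ge0,\quad 4u_1+w>0.
$$

Its value is at most $\max_{w\ge0}(w/4-w^3/12)=1/6$. This does not affect the evaluation bounds recalled in Section 2. Under our hypothesis, Theorem 6.2 shows that no polynomial-time method attains the near stationarity bound of RHOTA on class (Q), whatever subproblems it solves.

**Remark 6.4.** All three lower bounds remain valid if an evaluation returns the derivatives of $F$ up to any fixed order above $p$. It suffices to choose $\phi$ smoother, since Lemma 4.3.3 concerns a whole neighborhood of the query. Theorem 6.2 does not determine the optimal exponent for class (Q) when $L_1=1$. Whether Theorem 3.1 is sharp on that class remains open.
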